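# A short proof of the tightness of the semidefinite approximation to affinely adjustable robust counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs whose data, including the recourse matrix, depend affinely on a perturbation. The perturbation varies in a bounded intersection of $K$ ellipsoids or elliptic cylinders centered at the origin. Ben-Tal, Goryashko, Guslitzer and Nemirovski showed that the Affinely Adjustable Robust Counterpart (AARC) of such a program has a conservative semidefinite approximation. It is exact for $K=1$, and in general it is tight up to enlarging the perturbation set by the factor $\sqrt{2\ln(6\sum_k \mathrm{Rank}\,S_k)}$, where the matrices $S_k$ define the ellipsoids. Their proof rests on the $\mathcal S$-Lemma and the Approximate $\mathcal S$-Lemma. We give a short proof which uses neither. It consists of a separation argument, the evaluation of a quadratic function at the two ends of a segment, and Jensen's inequality. It also gives the smaller factor $\sqrt{1+2\ln(2K)}$.

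**Key words.** Uncertain linear programs – affinely adjustable robust counterpart – semidefinite programming – approximate $\mathcal S$-Lemma

## 1. Introduction

**Affinely adjustable robust counterpart.** Following [2], consider the uncertain linear program

$$\min_{u,v}\{c^Tu:\ Uu+Vv\le b\},\qquad [U,V,b]=[U^0,V^0,b^0]+\sum_{\ell=1}^L\xi_\ell[U^\ell,V^\ell,b^\ell],$$

with $m$ constraints. The perturbation $\xi$ belongs to

$$\mathcal X_\rho=\{\xi\in\mathbf R^L:\ \xi^TS_k\xi\le\rho^2,\ k=1,\dots,K\},\qquad \rho>0,\quad S_k\succeq0,\quad \sum_kS_k\succ0 .$$

Zero matrices $S_k$ affect none of the problems below, so we assume there are none.

The vector $u$ is fixed in advance, while $v$ follows an affine rule $v=v^0+\sum_\ell\xi_\ell v^\ell$. With $x=(u,v^0,\dots,v^L)$, the slack of the $i$-th constraint is a quadratic function of $\xi$:

$$(b-Uu-Vv)_i=\alpha_i(x)+2\xi^T\beta_i(x)+\xi^T\Gamma_i(x)\xi .$$

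Here $\Gamma_i(x)$ is symmetric, and $\alpha_i,\beta_i,\Gamma_i$ are affine in $x$. The *AARC at level* $\rho$ is the problem

$$\mathrm{Opt}(\rho)=\inf_x\left\{c^Tu:\ \alpha_i(x)+2\xi^T\beta_i(x)+\xi^T\Gamma_i(x)\xi\ge0\quad\forall\xi\in\mathcal X_\rho,\ i=1,\dots,m\right\}.\tag{1}$$

**Semidefinite approximation.** In [2], problem (1) is approximated by

$$\begin{aligned}\mathrm{SDP}(\rho)=\inf_{x,\ \lambda^1,\dots,\lambda^m\ge0}\ &c^Tu\\ \text{s.t. }\ &\begin{pmatrix}\Gamma_i(x)+\rho^{-2}\sum_k\lambda^i_kS_k&\beta_i(x)\\ \beta_i^T(x)&\alpha_i(x)-\sum_k\lambda^i_k\end{pmatrix}\succeq0,\quad i=1,\dots,m.\end{aligned}\tag{2}$$

The result we take as the main theorem of [2] is the one contained in its Theorems 4.1–4.3. It has three parts:

1. If $x$ extends to a feasible solution of (2), then $x$ is feasible for the AARC at level $\rho$.
2. For $K=1$ the converse holds.
3. For every $K$, if $x$ is feasible for the AARC at level $\Omega\rho$, where

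$$\Omega=\sqrt{2\ln\Big(6\sum_k\mathrm{Rank}\,S_k\Big)},\tag{3}$$

then $x$ extends to a feasible solution of (2).

For $K>1$ the two problems can differ.

*Example 1.1.* Minimize $u$ subject to $u\ge\xi^Tv$ and $v=\xi$, where $\xi\in\mathbf R^2$ and the equation is written as inequalities. Let $\rho=1$ and $S_k=g_kg_k^T$, $k=1,2,3$, for unit vectors $g_k$ at mutual angles of $120^\circ$. Then $\mathcal X_1$ is a regular hexagon, and $\mathrm{Opt}(1)=\max_{\mathcal X_1}\xi^T\xi=4/3$. Problem (2) requires $\sum_k\lambda_kg_kg_k^T\succeq I$ and $u\ge\sum_k\lambda_k$. Taking traces gives $\mathrm{SDP}(1)\ge2$.

**Earlier proofs.** In [2], part 2 is deduced from Yakubovich's $\mathcal S$-Lemma (see [13]). Part 3 is deduced from the Approximate $\mathcal S$-Lemma of Ben-Tal, Nemirovski and Roos [3], whose proof extends the method of Nemirovski, Roos and Terlaky [10].

That proof removes the linear term by introducing a variable $t$ with $t^2\le1$, and passes to the semidefinite dual. It then diagonalizes the objective and rounds the dual solution with random signs. The ellipsoidal constraints may be relaxed, and a tail bound handles them. The constraint $t^2\le1$ may not be relaxed. To preserve it, one needs to know that a sum $\sum_ja_j\epsilon_j$, with independent uniform signs $\epsilon_j$ and $\sum_j a_j^2\le1$, lies in $[-1,1]$ with probability at least $1/3$. This is proved in [3] by a stopping time argument. The sharp constant $1/2$ was Tomaszewski's conjecture, settled by Keller and Klein [8].

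He, Luo, Nie and Zhang [7] keep the rounding scheme and bound the corresponding probability by fourth moments, with a larger constant than in (3). Factors independent of the ranks are also known, see [1, Appendix B]. In particular, Kotsalis, Lan and Nemirovski [9, Theorem 2], again by homogenization, obtain $\sqrt{3\ln(6K)}$ for the wider class of ellitopes. For quadratic forms *without* a linear term the difficulty disappears, and short arguments are available [4, 6].

**The present approach.** The goal of this paper is to prove all three parts by an argument as short as those for quadratic forms. We do not introduce $t$. Separation produces a point $y$ and a random displacement $h$. We evaluate the slack at two points placed symmetrically about $y$ in the direction of $h$, so that the term linear in $h$ cancels. After that, one expectation has to be estimated. No probability is bounded, from above or from below, and the objective is not diagonalized. The only external facts needed are the separation theorem and elementary linear algebra and probability.

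Several ingredients are standard:

- Reading a semidefinite relaxation as the mean and covariance of a Gaussian vector is common practice, see [11].
- Comparing a quadratic form with the expected squared norm of a Gaussian vector is familiar from the homogeneous case, see [4].
- Lemma 3.2 is the usual exponential moment bound for a maximum [5, Section 2.5], with $\cosh$ used as in [12].
- For $K=1$, intersecting a line with the boundary of the ellipsoid is related to the rank-one decomposition of Sturm and Zhang [14].

The step we have not found in earlier work is the use of the norm (7) with the estimate (9). This step removes the need for the inequality on random signs.

Section 2 proves part 1, and Section 3 proves parts 2 and 3. The Appendix shows that the same separation argument gives Theorems 2.1 and 3.2 of [2], under their original assumptions.

## 2. The semidefinite approximation is conservative

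Each constraint in (2) has its own multipliers, so we may fix $x$ and $i$ and drop them from the notation. Put

$$f(\xi)=\alpha+2\xi^T\beta+\xi^T\Gamma\xi,\qquad \|\xi\|_k=\rho^{-1}\sqrt{\xi^TS_k\xi}.$$

The functions $\|\cdot\|_k$ are seminorms, and $\mathcal X_{\theta\rho}=\{\xi:\max_k\|\xi\|_k\le\theta\}$ for every $\theta>0$.

A quadratic form in $(\xi,t)$ is nonnegative everywhere if and only if it is nonnegative for $t=1$, by homogeneity and continuity. Hence the matrix inequality in (2) says exactly that

$$f(\xi)\ \ge\ \sum_{k=1}^K\lambda_k\left(1-\|\xi\|_k^2\right)\qquad\forall\xi\in\mathbf R^L.\tag{4}$$

We call a vector $\lambda\ge0$ satisfying (4) a *certificate* for $f$. The right-hand side of (4) is nonnegative on $\mathcal X_\rho$, which proves part 1.

**Theorem 2.1.** *If $x$ extends to a feasible solution of (2), then $x$ is feasible for the AARC at level $\rho$.*

## 3. Tightness of the approximation

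We use the separation theorem in the following form.

(S) *In a finite-dimensional space, let a nonempty convex set be disjoint from a nonempty open convex cone. Then some linear form is nonpositive on the set and positive on the cone.*

**Lemma 3.1.** *If $f$ has no certificate, then there are a point $y\in\mathbf R^L$ and a centered, possibly degenerate, Gaussian vector $h$ such that*

$$f(y)+\mathbf E\,h^T\Gamma h<0,\tag{5}$$

$$\mathbf E\|h\|_k^2<1-\|y\|_k^2,\qquad k=1,\dots,K.\tag{6}$$

*Proof.* Let $G$ be the convex hull of the vectors $\left(-f(\xi),\,1-\|\xi\|_1^2,\dots,1-\|\xi\|_K^2\right)$, $\xi\in\mathbf R^L$. Suppose that $G$ misses the open positive orthant. By (S), there is a nonzero $(\lambda_0,\dots,\lambda_K)\ge0$ with

$$\lambda_0f(\xi)\ge\sum_{k=1}^K\lambda_k(1-\|\xi\|_k^2)\qquad\forall\xi .$$

Setting $\xi=0$ shows that $\lambda_0>0$. Division by $\lambda_0$ then gives a certificate, contrary to the assumption.

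Thus $G$ contains a positive vector. In other words, some random vector $\eta$ with finitely many values satisfies $\mathbf Ef(\eta)<0$ and $\mathbf E\|\eta\|_k^2<1$ for all $k$. Let $y=\mathbf E\eta$, and let $h$ be centered Gaussian with the covariance of $\eta$. Then $\mathbf Ef(\eta)=f(y)+\mathbf E\,h^T\Gamma h$ and $\mathbf E\|\eta\|_k^2=\|y\|_k^2+\mathbf E\|h\|_k^2$. □

**The common argument.** Assume that $f\ge0$ on $\mathcal X_{\theta\rho}$ for some $\theta\ge1$, and that $f$ has no certificate. Take $y,h$ from Lemma 3.1. By (6), $\|y\|_k<1$ for all $k$, so $f(y)\ge0$. We measure displacements relative to the room left at $y$ in each ellipsoid:

$$\sigma_k=\sqrt{1-\|y\|_k^2}>0,\qquad N(z)=\max_k\frac{\|z\|_k}{\sigma_k}.\tag{7}$$

Since $\sum_kS_k\succ0$, the function $N$ is a norm. To reach a contradiction, it suffices to find $\kappa>0$ with two properties:

**(A)** $f(y)+z^T\Gamma z\ge0$ whenever $N(z)=\kappa$;

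**(B)** $\mathbf E\,N^2(h)\le\kappa^2$.

Indeed, by homogeneity (A) gives $z^T\Gamma z\ge-\kappa^{-2}N^2(z)f(y)$ for every $z$. Substituting $z=h$ and using (B) and $f(y)\ge0$, we get

$$\mathbf E\,h^T\Gamma h\ \ge\ -\kappa^{-2}f(y)\,\mathbf E\,N^2(h)\ \ge\ -f(y),\tag{8}$$

which contradicts (5).

**The case of one ellipsoid.** Let $K=1$ and $\theta=\kappa=1$. Property (B) follows from (6).

To check (A), let $N(z)=1$. The quadratic polynomial $p(s)=\|y+sz\|_1^2-1$ has leading coefficient $\sigma_1^2$ and constant term $-\sigma_1^2$. It therefore has a negative root and a positive root, and at both of them $y+sz\in\mathcal X_\rho$. The function

$$s\mapsto f(y+sz)-\sigma_1^{-2}(z^T\Gamma z)\,p(s)$$

is affine and is nonnegative at both roots. Hence its value at $s=0$, which is $f(y)+z^T\Gamma z$, is nonnegative.

So for $K=1$, every $f$ which is nonnegative on $\mathcal X_\rho$ has a certificate. Applying this to each constraint, we obtain part 2.

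**Theorem 3.1.** *For $K=1$, a vector $x$ is feasible for the AARC at level $\rho$ if and only if it extends to a feasible solution of (2).*

**The case of $K$ ellipsoids.** Now let

$$\kappa=\sqrt{2\ln(2K)},\qquad\theta=\sqrt{1+\kappa^2}.$$

If $N(z)=\kappa$, then the triangle and Cauchy–Schwarz inequalities give, for every $k$,

$$\|y\pm z\|_k\le\|y\|_k+\kappa\sigma_k\le\sqrt{1+\kappa^2}\,\sqrt{\|y\|_k^2+\sigma_k^2}=\theta.\tag{9}$$

Both points $y\pm z$ thus lie in $\mathcal X_{\theta\rho}$, and

$$f(y)+z^T\Gamma z=\tfrac12\left[f(y+z)+f(y-z)\right]\ge0 .$$

This is (A). Property (B) follows from (6) and the next lemma, applied to $q_k=\|h\|_k^2/\sigma_k^2$.

**Lemma 3.2.** *Let $q_1,\dots,q_K$ be positive semidefinite quadratic forms of a centered Gaussian vector, with $\mathbf Eq_k\le1$. Then $\mathbf E\max_kq_k\le\kappa^2=2\ln(2K)$.*

*Proof.* The function $\phi(s)=\cosh(\kappa\sqrt s)=\sum_{j\ge0}\kappa^{2j}s^j/(2j)!$ is convex and strictly increasing on $[0,\infty)$.

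For fixed $k$, the spectral theorem gives $q_k=\sum_jw_jg_j^2$, with standard normal $g_j$, weights $w_j\ge0$ and $\sum_jw_j=\mathbf Eq_k\le1$. Since $\mathbf E\cosh(\kappa g_j)=e^{\kappa^2/2}=2K$ and $\phi(0)=1$, convexity yields

$$\mathbf E\phi(q_k)\le\sum_jw_j\,\mathbf E\phi(g_j^2)+\Big(1-\sum_jw_j\Big)\phi(0)\le2K .$$

By Jensen's inequality,

$$\phi\big(\mathbf E\max_kq_k\big)\le\mathbf E\max_k\phi(q_k)\le\sum_k\mathbf E\phi(q_k)\le2K^2=\tfrac12e^{\kappa^2}<\phi(\kappa^2).$$

As $\phi$ is increasing, the claim follows. □

So every $f$ which is nonnegative on $\mathcal X_{\theta\rho}$ has a certificate. We apply this to each constraint and combine it with Theorem 2.1.

**Theorem 3.2.** *Let $\rho>0$, let $S_1,\dots,S_K\succeq0$ with $\sum_kS_k\succ0$, and let $\theta=\sqrt{1+2\ln(2K)}$. Every $x$ feasible for the AARC at level $\theta\rho$ extends to a feasible solution of (2), and every $x$ which so extends is feasible for the AARC at level $\rho$. Consequently, with $\inf\emptyset=+\infty$,*

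$$\mathrm{Opt}(\rho)\le\mathrm{SDP}(\rho)\le\mathrm{Opt}(\theta\rho).$$

This contains part 3. The matrices $S_k$ are nonzero, so

$$\theta^2=2\ln\left(2\sqrt e\,K\right)<2\ln(6K)\le\Omega^2,$$

and feasibility at level $\Omega\rho$ implies feasibility at level $\theta\rho$. For two ellipsoids in $\mathbf R^{100}$, for instance, $\theta<1.95$ while $\Omega>3.76$.

*Remark 3.1.* The proofs use only that each slack is quadratic in $\xi$. They therefore apply unchanged when each adjustable variable may depend only on a prescribed linear image of $\xi$, as in [2, Remark 4.1].

*Remark 3.2.* The lemma of [3] is more general than what [2] needs, since it allows an indefinite quadratic constraint in place of $t^2\le1$. We do not reprove that more general statement, nor do we claim that $\theta$ is the best possible factor.

## Appendix

For completeness, we derive two other results of [2] from (S). The first argument is a minimax argument over a ball, and it replaces the covering argument in the Appendix of [2]. The second is the usual proof of conic duality, and we claim nothing new for it.

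**Constraint-wise uncertainty ([2, Theorem 2.1]).** *Let the rows of $[U,V,b]$ range independently over nonempty convex sets. Let $u$ be such that every instance of $Uu+Vv\le b$ has a solution $v$, and let all these solutions lie in one compact set. Then a single $v$ solves all instances.*

*Proof.* Choose $R>0$ such that the solutions have Euclidean norm $|v|\le R$. Let $G_i$ be the convex set of pairs $(a,\gamma)$ for which $a^Tv+\gamma\le0$ is a realization of the $i$-th constraint, with $u$ fixed.

A point $(a,\gamma)$ of $G=\mathrm{Conv}(G_1\cup\dots\cup G_m)$ is a convex combination of one pair from each $G_i$, and hence of the rows of a single instance. A solution $v$ of that instance satisfies $a^Tv+\gamma\le0$, so $\gamma\le R|a|$.

Thus $G$ misses the open convex cone $\{\gamma>R|a|\}$. By (S), some form $a^Tw+\gamma\tau$ is nonpositive on $G$ and positive on this cone. The cone contains $(0,1)$, so $\tau>0$. The vector $v=w/\tau$ solves every instance. □

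**Fixed recourse ([2, Theorem 3.2]).** When $V$ is certain, $\Gamma=0$, and the theorem is the following statement applied to each constraint.

*Let $\mathcal K$ be a closed convex cone with dual cone $\mathcal K_*$. Let $\mathcal X=\{\xi:\exists\omega,\ A\xi+B\omega-d\in\mathcal K\}$, where $A\bar\xi+B\bar\omega-d\in\mathrm{int}\,\mathcal K$ for some $\bar\xi,\bar\omega$. Then $f(\xi)=\alpha+2\xi^T\beta$ is nonnegative on $\mathcal X$ if and only if some $\lambda\in\mathcal K_*$ satisfies*

$$A^T\lambda=2\beta,\qquad B^T\lambda=0,\qquad d^T\lambda+\alpha\ge0 .$$

*Proof.* The three relations say exactly that $f(\xi)\ge\lambda^T(A\xi+B\omega-d)$ for all $\xi,\omega$. This proves sufficiency.

Conversely, let $f\ge0$ on $\mathcal X$. The affine set of vectors $(-f(\xi),A\xi+B\omega-d)$ misses the cone $(0,\infty)\times\mathrm{int}\,\mathcal K$. By (S), there is a nonzero pair $\lambda_0\ge0$, $\lambda\in\mathcal K_*$ with $\lambda_0f(\xi)\ge\lambda^T(A\xi+B\omega-d)$ for all $\xi,\omega$. Substituting $\bar\xi,\bar\omega$ excludes $\lambda_0=0$, and it remains to divide by $\lambda_0$. □
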